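# Necessary and Sufficient Conditions and Exact Rates for Kernel Invariance in Rectified MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide layer with random weights is summarized by its equivalent kernel. For ReLU and Leaky ReLU activations, Tsuchida, Roosta-Khorasani and Gallagher showed that this kernel approaches the Gaussian one if the weights are IID and centered with three moments, and the unit inputs in $\mathbb R^m$ have coordinates of size $o(m^{-1/4})$. We replace these sufficient conditions by necessary and sufficient ones, and we find the order of the error. For arbitrarily dependent weights with finite second moment, convergence is equivalent to a central limit theorem for a normalized and reweighted weight vector. For exchangeable weights, this reduces to two one-dimensional conditions. For IID weights, and for all weights invariant under signed permutations, we determine the worst error over unit inputs with coordinates at most $\delta$, up to constant factors and an additive $\delta^2$. The constants depend on neither the weight distribution nor the dimension. No density, higher moment or separation between the inputs is assumed.

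## 1. Introduction

Neural networks are initialized from many distributions, including uniform, binary and sparse ones. Their theory is mostly developed for Gaussian weights, for which wide layers have explicit kernels (Neal, 1996; Cho & Saul, 2009). It is therefore useful to know exactly when the Gaussian formulas apply to other weights, and how accurately.

Tsuchida et al. (2018) gave two answers for layers with Rectified Linear Unit (ReLU) or Leaky ReLU (LReLU) activations. Rotationally-invariant weights have exactly the Gaussian kernel. Centered IID weights with a density and a finite absolute third moment have it in the limit $m\to\infty$, provided that the unit inputs satisfy
$$m^{1/4}\max(\|x\|_\infty,\|y\|_\infty)\to0.$$
The second answer is their Theorem 6 together with its corollaries. It comes with neither a converse nor a rate for the kernel.

In this work we supply both. Theorem 3 characterizes the weights whose kernel has the Gaussian limit, and Corollary 4 gives the sharp condition on the inputs. Theorem 5 gives matching upper and lower bounds. In the IID case with unit variance, it says that the worst error $\Delta(\delta)$ over unit inputs with coordinates at most $\delta$ satisfies
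$$\Delta(\delta)+\delta^2\ \asymp\ \mathbb E\big[W_1^2\min(1,\delta^2W_1^2)\big]+\delta\,\big|\mathbb E[W_1^3;\ \delta|W_1|\le1]\big|$$
in every dimension $m\ge32/\delta^2$. We then apply these results to deep networks of finite width and to sparse initialization.

## 2. Preliminaries

Let $W\in\mathbb R^m$ be the random weight vector of one neuron, scaled so that $\mathbb E\|W\|^2=m$. The equivalent kernel of a layer with activation $\sigma$ and no biases is
$$k(x,y)=\mathbb E\big[\sigma(W\cdot x)\,\sigma(W\cdot y)\big].\tag{1}$$
We write $k_g$ for this kernel when $W$ is standard Gaussian. Unless stated otherwise, $\sigma(z)=\max(z,az)$ with $0\le a<1$. If $\theta$ is the angle between the inputs, then
$$k_g(x,y)=\|x\|\|y\|\Big[\frac{(1-a)^2}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big)+a\cos\theta\Big].\tag{2}$$
For $m^{-1/2}\le\delta\le1$, define
$$\Delta(\delta)=\sup\big\{|k(x,y)-k_g(x,y)|:\ \|x\|=\|y\|=1,\ \|x\|_\infty,\|y\|_\infty\le\delta\big\}.\tag{3}$$
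Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\sigma$ unless we say otherwise.

We have $\sigma(z)=z_+-a(-z)_+$ and $(1-a^2)z_+=\sigma(z)+a\sigma(-z)$. Each of the ReLU and LReLU kernels is thus a fixed linear combination of the values of the other at $(\pm x,\pm y)$. We may therefore take $a=0$ when proving the (L)ReLU statements of Section 3.

The closest later work is by Tsuchida et al. (2019). They extend the kernel limit to infinitely exchangeable weights. They retain the third moment and the $m^{1/4}$ condition, and also require the coordinate sums of the inputs to tend to zero. We need only finite exchangeability, and our conditions are necessary as well as sufficient.

Other work studies the output distribution of deep networks with non-Gaussian weights, following Hanin (2023). Balasubramanian & Ross (2025) use a one-layer comparison for test functions with three bounded derivatives, which gives $O(\delta\,\mathbb E|W_1|^3)$ in our notation. Celli (2026) treats products of Lipschitz activations and obtains the rate $n^{-1/2}$ in the width, assuming higher moments and Gaussian biases. Giovagnini et al. (2026) use Lindeberg's replacement method for smooth activations. These are upper bounds for independent weights. Our subject is the kernel, for which we also treat dependence and prove lower bounds.

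Several of our ideas come from classical probability. Two-sided estimates by truncated moments are known for scalar sums of independent variables (Hall, 1982; Hall & Barbour, 1984). Projections of symmetric random vectors were studied by Meckes & Meckes (2007), and Klartag (2009) obtained a rate of order $\sum x_i^4$ for unconditional log-concave vectors. Our setting adds a nonsmooth function of two projections that may be almost collinear, with weights that may be discrete, dependent and heavy-tailed.

## 3. Equivalent Kernels for General Weights

Since $\sigma$ is positively homogeneous, the length of $W$ can be absorbed into the probability measure. Define the *effective weights* $U$, a random vector on the sphere of radius $\sqrt m$, by
$$\mathbb E\,h(U)=\mathbb E\Big[\frac{\|W\|^2}{m}\,h\Big(\frac{\sqrt m\,W}{\|W\|}\Big);\ W\ne0\Big].\tag{4}$$
Then $U$ and $W$ have the same kernel.

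### 3.1. Kernels in Fixed Dimension

We first show that the kernel retains the whole law of $U$. The argument is the one by which a lift zonoid determines a measure (Koshevoy & Mosler, 1998).

**Proposition 1.** *The kernel determines the law of $U$. In particular, $k=k_g$ if and only if $U$ is uniform on the sphere.*

*Proof.* Fix $x\neq0$, and let $\mu$ be the image of the finite measure $(U\cdot x)_+^2\,d\mathbb P$ under $U/(U\cdot x)$. Then
$$k(x,y-tx)=\int(w\cdot y-t)_+\,\mu(dw).$$
The right derivative in $t$ is $-\mu\{w:w\cdot y>t\}$, so $k$ determines $\mu$ by the Cramér–Wold theorem. The map $u\mapsto u/(u\cdot x)$ is injective on the hemisphere $u\cdot x>0$. Hence $k$ determines the law of $U$ on every open hemisphere. Finally, Gaussian $W$ gives uniform $U$. ∎

### 3.2. Conditions for Asymptotic Invariance

Now let a weight distribution be given for every $m$. We usually suppress the index $m$.

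**Definition 2.** A sequence of unit vectors $x\in\mathbb R^m$ is *diffuse* if $\|x\|_\infty\to0$. The weights are *universal* if $k(x,y)-k_g(x,y)\to0$ for all diffuse $x,y$. Random variables $X_m$ are *asymptotically Gaussian* if they converge in distribution to $N(0,1)$ and $\mathbb EX_m^2\to1$.

**Theorem 3.**

*(a) Arbitrary weights are universal if and only if $U\cdot x$ is asymptotically Gaussian for every diffuse $x$.*

*(b) Suppose that $W_1,\dots,W_m$ are exchangeable for each $m$. Then the weights are universal if and only if both of the following hold:*

- *(i) the variables $U_1^2$ are uniformly integrable over $m$;*
- *(ii) $m^{-1/2}\sum_iU_i$ is asymptotically Gaussian.*

The proof is in Appendix A. The passage to $U$ is essential. For example, multivariate t weights have exactly the Gaussian kernel, although $W\cdot x$ is not asymptotically Gaussian.

The same argument shows that diffuseness is the right hypothesis on the inputs.

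**Corollary 4.** *Let the $W_i$ be IID from a fixed non-Gaussian law with mean $0$ and variance $1$. Then the weights are universal. Conversely, if a sequence of unit vectors $x$ is not diffuse, there are a sign, a number $t$ and a diffuse sequence $v$ such that $(k-k_g)(\pm x,v+tx)\not\to0$.*

The first assertion also follows from the Lindeberg–Feller theorem, and we do not claim it as new.

### 3.3. Rates of Convergence

For a real random variable $X$, put
$$\lambda_X(\delta)=\mathbb E\big[X^2\min(1,\delta^2X^2)\big],\qquad \tau_X(\delta)=\delta\,\big|\mathbb E[X^3;\ \delta|X|\le1]\big|.\tag{5}$$
If $\mathbb EX^2=1$ and $\delta\le1$, then
$$\delta^2/4\le\lambda_X\le1,\qquad \tau_X\le\sqrt{\lambda_X}.\tag{6}$$
The first inequality uses $\mathbb E[X^2;X^2>1/2]\ge1/2$, and the last is Cauchy–Schwarz.

**Theorem 5.** *Let $0<\delta\le1$ and $m\ge32/\delta^2$.*

*(a) For arbitrary weights,*
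$$\Delta(\delta)+\delta^2\ \ge\ \frac cm\sum_{i=1}^m\lambda_{U_i}(\delta).$$

*(b) If the law of $W$ is invariant under permutations and sign changes of the coordinates, then*
$$\Delta(\delta)+\delta^2\ \asymp\ \lambda_{U_1}(\delta).$$

*(c) If the $W_i$ are IID with mean $0$, then*
$$\Delta(\delta)+\delta^2\ \asymp\ \lambda_{W_1}(\delta)+\tau_{W_1}(\delta).$$

*The upper bounds hold for all $m\ge\delta^{-2}$. The upper bound in (c) holds for every Lipschitz activation whose derivative has bounded variation, such as the ELU and tanh.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The class in (b) contains all rotationally-invariant laws and all symmetric IID laws.

The additive $\delta^2$ is needed, since Gaussian weights have $\Delta=0$. For a fixed IID law it can be dropped unless four moments are Gaussian.

**Corollary 6.** *Let the $W_i$ be IID from a fixed law with mean $0$ and variance $1$ that does not satisfy both $\mathbb EW_1^3=0$ and $\mathbb EW_1^4=3$. Then, with constants depending also on the law,*
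$$\Delta(\delta)\asymp\lambda_{W_1}(\delta)+\tau_{W_1}(\delta)$$
*for all sufficiently small $\delta$ and all $m\ge32/\delta^2$.*

The proof is in Appendix D.

## 4. Results for Specific Distributions

Evaluating (5) in Corollary 6 gives the following orders for centered IID weights scaled to unit variance.

| Law of $W_i$ | Order of $\Delta(\delta)$ |
|---|---|
| Uniform, Laplace or Rademacher | $\delta^2$ |
| Finite, nonzero third moment | $\delta$ |
| Student t with $\nu>4$ | $\delta^2$ |
| Student t with $\nu=4$ | $\delta^2\log(1/\delta)$ |
| Student t with $2<\nu<4$ | $\delta^{\nu-2}$ |

In particular, uniform and binary weights have error $O(1/m)$ on all inputs with coordinates $O(m^{-1/2})$, at every angle, and this order is attained.

Neither condition in Theorem 3(b) implies the other. A uniformly random sign vector with $\lfloor m/2\rfloor$ positive entries satisfies (i) but not (ii). For the reverse, take $W$ proportional to $G\mathbf 1/\sqrt m+\sqrt{m/2}\,(e_I-e_J)$, where $G$ is standard Gaussian and $(I,J)$ is an independent uniform pair of distinct indices.

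## 5. Implications for Finite and Sparse Networks

### 5.1. Composed Kernels at Finite Width

Let $h_0(x)=x$ and $h_j(x)=\sigma(W^{(j)}h_{j-1}(x))$. All matrix entries are IID from a fixed law with mean $0$ and variance $1$. Let $\hat\rho_j$ be the cosine of the angle between $h_j(x)$ and $h_j(y)$. By (2), the Gaussian infinite-width prediction is $\rho_j=\mathcal K(\rho_{j-1})$ with $\rho_0=\hat\rho_0$, where
$$\mathcal K(\cos\theta)=\cos\theta+\frac{(1-a)^2}{\pi(1+a^2)}(\sin\theta-\theta\cos\theta).$$

**Corollary 7.** *For each $\varepsilon>0$ there are $\delta$ and $N$, depending only on $\varepsilon$, $a$ and the weight law, with the following property. If $x,y$ are unit vectors with coordinates at most $\delta$ in absolute value, and all widths are at least $N$, then at every depth $j$,*
$$\mathbb P\big(h_j(x)\ne0,\ h_j(y)\ne0,\ |\hat\rho_j-\rho_j|>\varepsilon\big)\le\varepsilon.$$

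*Proof.* Split each weight into a bounded centered part and a part of small variance. The first part contributes a bounded fourth moment to $W\cdot p$ for unit $p$. Hence $(W\cdot p)^2$ is uniformly integrable over all dimensions and all unit $p$. It follows that $\mathbb E(W\cdot p)_+=\frac12\mathbb E|W\cdot p|$ is bounded away from zero.

Condition on any two nonzero signals in a layer, and let $N\to\infty$. Uniform integrability gives a uniform weak law of large numbers and, by a union bound, controls the largest coordinate. So with probability $1-o(1)$, uniformly in the incoming signals:

- the next signals are nonzero and satisfy $\|\cdot\|_\infty/\|\cdot\|=o(1)$;
- their cosine is within $o(1)$ of the normalized kernel (1).

By Theorem 5(c), that kernel is within $o(1)$ of $\mathcal K$ when the normalized incoming signals are diffuse.

For fixed $J$, continuity of $\mathcal K$ now proves the claim for $j\le J+1$. For larger $j$, condition on layer $j-J-1$ and use one layer to make the signals diffuse. This gives $\hat\rho_j=\mathcal K^J(\hat\rho_{j-J})+o(1)$ with probability $1-o(1)$, uniformly in $j$.

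The map $\mathcal K$ is nondecreasing and $\mathcal K(\rho)>\rho$ for $\rho<1$. We can therefore choose $J$ with $\mathcal K^J\ge1-\varepsilon/2$ on $[-1,1]$. Both $\hat\rho_j$ and $\rho_j$ then lie in $[1-\varepsilon,1]$. ∎

### 5.2. Sparse Initialization

Sparse schemes give each neuron a fixed number $d$ of nonzero weights (Martens, 2010). Suppose that their positions are uniform and their values are $\pm\sqrt{m/d}$ with independent fair signs. These weights are dependent, and Theorem 5(b) gives
$$\Delta(\delta)+\delta^2\asymp\min(1,\delta^2m/d).$$
On inputs with coordinates $O(m^{-1/2})$, the error is therefore $O(1/d)$, however large $m$ is.

## 6. Conclusion

The kernel of a rectified layer has the Gaussian limit exactly when the effective weights obey a central limit theorem. For IID weights and for weights invariant under signed permutations, truncated moments determine the error.

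Two questions remain. We have a criterion but no rate for general exchangeable weights. For IID laws sharing four moments with the Gaussian, we prove $\Delta=O(\delta^2)$ but do not determine the exact order.

## A. Proofs of Theorem 3 and Corollary 4

We probe the weights in a random direction, along which they look Gaussian, as in Diaconis & Freedman (1984).

**Lemma 8.** *Let $x$ be a sequence of unit vectors such that $X_m=U\cdot x$ has bounded second moments. Suppose that $(k-k_g)(\pm x,v+tx)\to0$ for both signs, every $t\in\mathbb R$ and every diffuse $v$ with $x\cdot v\to0$. Then $X_m$ is asymptotically Gaussian.*

*Proof.* Let $G,Z$ be standard Gaussian and $v$ uniform on the unit sphere, all independent of each other and of $U$. Since $\mathbb Ev_1^6\le15m^{-3}$, Borel–Cantelli shows that almost surely $v$ is diffuse and $x\cdot v\to0$. Thus
$$k(x,v-tx)\to\mathbb E[Z_+(G-tZ)_+]\quad\text{almost surely}.$$
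By Cauchy–Schwarz the left side is bounded in $L^2$, so its mean converges too.

The variable $U\cdot v$ is independent of $U$. It has the law of $\sqrt m\,v_1$, which tends to $N(0,1)$ in Wasserstein-1 distance. Hence
$$\mathbb E[(X_m)_+(G-tX_m)_+]\to\mathbb E[Z_+(G-tZ)_+]\qquad(t\in\mathbb R).$$
Both sides are convex and differentiable in $t$, so the derivatives converge:
$$\mathbb E[(X_m)_+^2;\ G>tX_m]\to\mathbb E[Z_+^2;\ G>tZ].$$
Taking $t\ge0$ shows that the image of $X_m^2\mathbf 1\{X_m>0,G>0\}\,d\mathbb P$ under $\log(G/X_m)$ converges weakly to the corresponding measure for $Z$. The case $t=0$ gives convergence of the total mass. The Fourier transform of this image is
$$\mathbb E[G^{\mathrm is};G>0]\ \mathbb E[X_m^{2-\mathrm is};X_m>0].$$
The first factor equals $2^{\mathrm is/2}\,\Gamma(\frac{1+\mathrm is}2)/(2\sqrt\pi)$, which never vanishes. So the second factor converges to its value for $Z$. By Lévy's continuity theorem, the image of $(X_m)_+^2\,d\mathbb P$ under $\log X_m$ converges weakly to its counterpart for $Z$.

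The same holds with $-x$ in place of $x$. Therefore $\mathbb EX_m^2\to1$, and $\mathbb Eh(X_m)\to\mathbb Eh(Z)$ for every continuous $h$ with compact support in $\mathbb R\setminus\{0\}$. Since $Z$ has no atom at zero, $X_m$ converges to $Z$ in distribution. ∎

*Proof of Theorem 3(a).* Suppose that the weights are universal and $x$ is diffuse. Then $\mathbb E(U\cdot x)^2=k(x,x)+k(-x,-x)\to1$. For $v$ as in Lemma 8, the norm of $v+tx$ tends to $\sqrt{1+t^2}$ and its normalization is diffuse. So the lemma applies.

Conversely, let $x,y$ be diffuse, and pass to a subsequence with $x\cdot y\to\rho$. Whenever $s^2+t^2+2st\rho>0$, the normalization of $sx+ty$ is diffuse. The characteristic function of the tight pair $(U\cdot x,U\cdot y)$ therefore has the Gaussian limit on a dense set. Hence the pair converges in distribution to a Gaussian pair with correlation $\rho$. The second moments converge, so $(U\cdot x)^2+(U\cdot y)^2$ is uniformly integrable. It dominates the integrand of the kernel, and $k-k_g\to0$ follows. ∎

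*Proof of Theorem 3(b).* Suppose that the weights are universal. Part (a) with $x=\mathbf 1/\sqrt m$ gives (ii). If (i) fails, there are $K_m\to\infty$ with $\limsup\mathbb E[U_1^2;|U_1|>K_m]>0$. Put $\delta_m=\max(1/K_m,\sqrt{32/m})$. Theorem 5(a), whose proof does not use this appendix, gives $\limsup\Delta(\delta_m)>0$. This contradicts universality.

For sufficiency we use the combinatorial central limit theorem of Motoo (1956); see also Hájek (1961). Let $(b_{ij})$ be $m\times m$ arrays with zero row and column sums, and let $\pi$ be a uniform permutation. Then $\sum_ib_{i\pi(i)}$ has mean $0$ and variance $\sum b_{ij}^2/(m-1)$. It converges in distribution to $N(0,s^2)$ if
$$\frac1m\sum_{i,j}b_{ij}^2\to s^2,\qquad \frac1m\sum_{i,j}b_{ij}^2\mathbf 1\{|b_{ij}|>\varepsilon\}\to0\quad\text{for all }\varepsilon>0.$$

Assume (i) and (ii), and let $M=m^{-1/2}\sum U_j$. Write a diffuse $x$ as $\gamma\mathbf 1/\sqrt m+x'$ with $x'\perp\mathbf 1$, so that $\|x'\|_\infty\to0$. Put $V_j=U_j-M/\sqrt m$ and $b_{ij}=x_i'V_j$. With $\pi$ independent of $U$, exchangeability gives
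$$U\cdot x\overset d=\gamma M+\sum_ib_{i\pi(i)},\qquad \sum_{i,j}b_{ij}^2=(1-\gamma^2)(m-M^2).$$
The variance formula and (ii) yield $\mathbb E(U\cdot x)^2\to1$.

The Lindeberg sum has expectation at most $\mathbb E[V_1^2;\ \|x'\|_\infty|V_1|>\varepsilon]$. This tends to zero by (i), since $|V_1|\le|U_1|+1$. Place all the vectors $U$ on one probability space. Every subsequence has a further subsequence along which $\gamma\to\gamma_*$, and along which $M^2/m$ and the Lindeberg sums for $\varepsilon=1,\frac12,\frac13,\dots$ tend to zero almost surely. Applying Motoo's theorem conditionally on $U$, and then (ii), gives
$$\mathbb Ee^{\mathrm itU\cdot x}=e^{-(1-\gamma_*^2)t^2/2}\,\mathbb Ee^{\mathrm it\gamma M}+o(1)\to e^{-t^2/2}.$$
Part (a) completes the proof. ∎

*Proof of Corollary 4.* Dominated convergence gives $\lambda_{W_1}(\delta)\to0$ as $\delta\to0$. Universality follows from (6) and Theorem 5(c).

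Suppose that all the differences in the second assertion tend to zero. Since $\mathbb E(U\cdot x)^2=1$, Lemma 8 applies. We have $\|W\|^2/m\to1$ in $L^1$, so (4) shows that $W\cdot x$ also converges to $N(0,1)$.

If $x$ is not diffuse, then along a subsequence some coordinate tends to $b\ne0$ and the rest of the sum converges in distribution. Thus $bW_1+Y$ is Gaussian for some independent $Y$. By Cramér (1936), independent summands of a Gaussian variable are Gaussian. This is a contradiction. ∎

## B. Proof of the Upper Bounds in Theorem 5

Let $\sigma$ be Lipschitz, with distributional second derivative a finite signed measure $\nu$. We treat two models together.

- **Model I.** The $X_i$ are IID with mean $0$ and variance $1$.
- **Model P.** $X_i=\epsilon_iu_{\pi(i)}$, where $u$ is fixed with $\|u\|^2=m$, the $\epsilon_i$ are independent fair signs, and $\pi$ is an independent uniform permutation.

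Fix $x,y$ as in (3), and let $G_i$ be standard Gaussians, independent of each other and of everything else. Put
$$\xi_i=(x_i,y_i),\qquad S=\sum_iX_i\xi_i,\qquad Z=\sum_iG_i\xi_i,\qquad\Lambda=\lambda_{X_1}(\delta)+\tau_{X_1}(\delta).$$
Writing $(f\otimes g)(z)=f(z_1)g(z_2)$, we will prove
$$|\mathbb E(\sigma\otimes\sigma)(S)-\mathbb E(\sigma\otimes\sigma)(Z)|\le C\Lambda.\tag{7}$$
By (6), Model I gives the upper bound in (c). In (b), the law of $U$ is a mixture of instances of Model P, each with $\tau_{X_1}=0$. Averaging (7) then gives the upper bound in (b).

### B.1. Characteristic Functions

The left side of (7) is bounded, so assume $\Lambda\le1/1600$ and set
$$T=\frac1{10\sqrt\Lambda}.$$
By (6), we have $m\ge\delta^{-2}\ge400$, $T\ge4$ and $T\delta\le1/5$.

Let $\varphi$ be the characteristic function of $X_1$. Expand $e^{\mathrm irX_1}$ to third order on $\{\delta|X_1|\le1\}$, and use $|e^{\mathrm iz}-1-\mathrm iz+z^2/2|\le z^2$ on the complement. This gives
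$$|\varphi(r)-1+r^2/2|\le\Lambda r^2(1+r^2/\delta^2),\quad\text{so}\quad|\varphi(r)|\le1-r^2/4\ \text{ for }|r|\le4T\delta.\tag{8}$$

Let $\psi(r)=|\varphi(r)|^2$ in Model I, and $\psi(r)=\mathbb E\cos^2(rX_1)=(1+\varphi(2r))/2$ in Model P. In both cases $\psi$ is a real characteristic function with $1-\psi(r)\le r^2$. For $s,t\in\mathbb R$, write
$$v=sx+ty,\qquad Q(s,t)=\sum_i\big(1-\psi(v_i)\big).$$
Using (8) for the lower bound, we get
$$Q\le\|v\|^2\ \text{ everywhere},\qquad Q\ge\|v\|^2/4\ \text{ for }|s|,|t|\le T.\tag{9}$$
For each $c>0$, the function $e^{-cQ}$ is the characteristic function of a compound Poisson vector.

The next estimate, of a type going back to Esseen (1945), lets us avoid any smoothness assumption on the weights.

**Lemma 9.** *Let $\Psi\ge0$ be a characteristic function on $\mathbb R^2$, and let $b,T>0$. Suppose that $\Psi(s,0)\le e^{-bs^2}$ for $|s|\le T$. Then, for all $t$ and all $K\ge1/2$,*
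$$\int_{|s|\ge KT}\Psi(s,t)\,\frac{ds}{s^2}\le\frac{C_b}{KT^2}.$$

*Proof.* Let $Y$ have characteristic function $\Psi$. The function $A(s)=(1-|s|/T)_+$ has a nonnegative Fourier transform $\hat A$. Hence
$$\int A(s-s_0)\Psi(s,t)\,ds=\mathbb E\big[e^{\mathrm i(s_0Y_1+tY_2)}\hat A(Y_1)\big]\le\mathbb E\hat A(Y_1)=\int A(s)\Psi(s,0)\,ds\le\sqrt{\pi/b}.$$
So $\Psi(\cdot,t)$ has integral at most $2\sqrt{\pi/b}$ on each interval of length $T$. Summing over such intervals proves the lemma. ∎

A *hybrid* is a vector
$$R=\sum_{i\in I}X_i\xi_i+\sum_{i\in J}G_i\xi_i,$$
where $I,J,L$ partition the indices and $|L|\le2$. In Model P, its law is taken conditionally on any given values of $\pi$ on $L$.

**Lemma 10.** *Let $\Phi_R$ be the characteristic function of a hybrid, and let $\partial$ be any of $1,\partial_s,\partial_s^2,\partial_t,\partial_t^2$. Then*
$$|\partial\Phi_R(s,t)|\le Ce^{-\|v\|^2/24}\qquad(|s|,|t|\le T).$$
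*In particular, $\mathbb E\|R\|^2\le C$. For $R=S$ and $R=Z$, we also have $|\partial\Phi_R|\le Ce^{-Q/6}$ everywhere.*

*Proof.* By symmetry it suffices to consider derivatives in $t$. Let $Y_i$ be independent centered variables with characteristic functions $\varphi_i$, and put
$$P=\sum_i\big(1-|\varphi_i(v_i)|^2\big),\qquad B=\sum_iy_i^2\,\mathbb EY_i^2.$$
By Cauchy–Schwarz,
$$|\varphi_i'(r)|^2=\big|\mathbb E[Y_i(e^{\mathrm irY_i}-\varphi_i(r))]\big|^2\le\mathbb EY_i^2\,(1-|\varphi_i(r)|^2).$$
Thus $\sum|y_i\varphi_i'(v_i)|\le\sqrt{BP}$, while $\sum y_i^2|\varphi_i''(v_i)|\le B$. The product of the $|\varphi_i(v_i)|$, with at most two factors omitted, is at most $e^{1-P/2}$. The product rule gives
$$\Big|\partial\prod_i\varphi_i(v_i)\Big|\le C(1+B)e^{-P/4}.\tag{10}$$
In Model I, this implies
$$|\partial\Phi_R|\le C\exp\Big(-\frac16\sum_{i\in I}(1-\psi(v_i))-\frac16\sum_{i\in J}(1-e^{-v_i^2})\Big).\tag{11}$$

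To prove (11) in Model P, apply (10) given $\pi$. Then $B\le1+\sum_{l\in I}y_l^2u_{\pi(l)}^2$, and an index $i\in I$ contributes $\sin^2(v_iu_{\pi(i)})$ to $P$. We use Theorem 1.1 of Carlen, Lieb & Loss (2006): for a uniform permutation of $n$ points and nonnegative functions $f_i$,
$$\mathbb E\prod_{i=1}^nf_i(\pi(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^nf_i(j)^2\Big)^{1/2}.$$
Condition on $\pi$ on $L'$, where $L'=L$ or $L'=L\cup\{l\}$. For the remaining indices, take $f_i(j)=e^{-\sin^2(v_iu_j)/4}$ if $i\in I$, and $f_i=1$ otherwise.

At most three values $j$ have been removed, and $e^{-z/2}\le1-z/3$ on $[0,1]$. So for $i\in I\setminus L'$, the mean of $f_i^2$ over the remaining values is at most $\exp(-\frac13(1-\psi(v_i))+\frac1m)$. Therefore
$$\mathbb E\Big[\exp\Big(-\frac14\sum_{i\in I}\sin^2(v_iu_{\pi(i)})\Big)\ \Big|\ \pi|_{L'}\Big]\le C\exp\Big(-\frac16\sum_{i\in I}(1-\psi(v_i))\Big).$$
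Since $\mathbb E[u_{\pi(l)}^2\mid\pi|_L]\le m/(m-2)$ and $\sum y_l^2=1$, we obtain (11).

If $|s|,|t|\le T$, then $|v_i|\le2T\delta$, and each summand in (11) is at least $v_i^2/4$. The indices in $L$ contribute at most $1$ to $\|v\|^2$. This proves the first bound, and its value at the origin bounds $\mathbb E\|R\|^2$. The global bound is (11) for $S$. For $Z$, it follows from $\Phi_Z=e^{-\|v\|^2/2}$ and (9). ∎

### B.2. Removing High Frequencies

Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Write $\sigma=\sigma_0+\sigma_1+\sigma_2$ using the Fourier multipliers $\chi(s)$, $\chi(s/T)-\chi(s)$ and $1-\chi(s/T)$.

Away from zero, $\hat\sigma(s)=-\hat\nu(s)/s^2$, and $\hat\nu$ is bounded. So for $j=1,2$,
$$\sigma_j(z)=\int e^{\mathrm isz}h_j(s)\,ds,\qquad|h_j(s)|\le\frac C{1+s^2}.$$
Here $h_1$ is supported in $|s|\le T$, and $h_2$ in $|s|\ge T/2$.

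The function $\sigma_0$ is the convolution of $\sigma$ with a fixed Schwartz function. It has at most linear growth, each of its derivatives is bounded, and $\sigma_0''(z)=\frac1{2\pi}\int e^{\mathrm itz}\chi(t)\hat\nu(t)\,dt$. For $0\le\alpha\le4$, Taylor's formula reads
$$\sigma_0^{(\alpha)}(b+z)=\sigma_0^{(\alpha)}(b)+z\sigma_0^{(\alpha+1)}(b)+z^2\int_0^1(1-r)\sigma_0^{(\alpha+2)}(b+rz)\,dr.$$
The right side has the form $\sum_{j=0}^2z^j\int e^{\mathrm itz}\mu_j(dt)$, with complex measures $\mu_j$ on $[-1,1]$ of total variation at most $C(1+|b|)$. Consequently, for integrable $h$,
$$\int|h(s)|\,\big|\mathbb E[e^{\mathrm isR_1}\sigma_0^{(\alpha)}(R_2+b)]\big|\,ds\le C(1+|b|)\max_{j\le2}\sup_{|t|\le1}\int|h(s)|\,|\partial_t^j\Phi_R(s,t)|\,ds.\tag{12}$$

Put $F=(\sigma_0+\sigma_1)\otimes(\sigma_0+\sigma_1)$. Each term of $\sigma\otimes\sigma-F$ has a factor $\sigma_2$, which by symmetry we take to be the first. Use (12) if the other factor is $\sigma_0$, and its Fourier integral otherwise. By Lemmas 10 and 9, the expectation of each term at $S$ or $Z$ is at most
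$$C\sup_t\int_{|s|\ge T/2}e^{-Q(s,t)/6}\,\frac{ds}{s^2}\le\frac C{T^2}=O(\Lambda)$$
in absolute value. It remains to prove (7) for $F$.

### B.3. Derivative Bounds at Every Angle

Define
$$q_i=\|\xi_i\|^2+\iint_{\mathbb R^2}v_i^2\,e^{-\|v\|^2/24}\Big(\frac1{1+s^2}+\frac1{1+t^2}\Big)\,ds\,dt.$$
We claim that $\sum_iq_i\le C$, even if $x=\pm y$. Indeed, $\|v\|^2e^{-\|v\|^2/24}\le Ce^{-\|v\|^2/48}$ and $\|v\|\ge|s+t\,x\cdot y|$. For the term with $1/(1+t^2)$, integrate first in $s$. The other term is symmetric.

**Lemma 11.** *For a hybrid $R$, let $H(z)=\mathbb EF(R+z)$ and $D_i=\xi_i\cdot\nabla$. For all indices $i,l$,*
$$|D_i^2D_l^\alpha H(z)|\le Cq_i\delta^\alpha\qquad(\alpha=0,1,2,\ \ \|z\|\le2),\tag{13}$$
$$|H(w\xi_i)-H(0)-wD_iH(0)|\le Cq_iw^2\qquad(w\in\mathbb R).\tag{14}$$

*Proof.* The contribution of $\sigma_1\otimes\sigma_1$ to $H$ is
$$\iint e^{\mathrm i(sz_1+tz_2)}\Phi_R(s,t)h_1(s)h_1(t)\,ds\,dt.$$
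The operator $D_i$ multiplies the integrand by $\mathrm iv_i$. Moreover,
$$|v_l|^\alpha\le2\delta^\alpha(1+s^2+t^2),\qquad\frac{1+s^2+t^2}{(1+s^2)(1+t^2)}\le\frac1{1+s^2}+\frac1{1+t^2}.$$
By Lemma 10, this contribution satisfies (13) for all $z$, and hence also (14).

For the other three contributions, all partial derivatives of orders one to four are at most $C(1+\|z\|)$ in absolute value. For $\sigma_0\otimes\sigma_0$, this follows from $\mathbb E\|R\|\le C$. For the mixed terms, apply (12) with $h(s)=s^\beta h_1(s)$, $0\le\beta\le4$, and use Lemma 10 with $\|v\|\ge|s|-1$ for $|t|\le1$.

Since $\|\xi_l\|\le\sqrt2\,\delta$ and $\|\xi_i\|^2\le q_i$, these contributions satisfy (13). They satisfy (14) by the second derivative bound when $\|w\xi_i\|\le1$, and by the first derivative bound otherwise. ∎

### B.4. Replacement

We finish with Lindeberg's method. Let $R^i=\sum_{l<i}X_l\xi_l+\sum_{l>i}G_l\xi_l$. Then
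$$\mathbb EF(S)-\mathbb EF(Z)=\sum_i\mathcal E_i,\qquad\mathcal E_i=\mathbb E\big[F(R^i+X_i\xi_i)-F(R^i+G_i\xi_i)\big].$$
It suffices to show that $|\mathcal E_i|\le Cq_i\Lambda$.

For $f(w)=H(w\xi_i)$, Lemma 11 gives $|f'''(0)|\le Cq_i\delta$ and
$$f(w)=f(0)+f'(0)w+\tfrac12f''(0)w^2+\tfrac16f'''(0)w^3\mathbf 1_{\{\delta|w|\le1\}}+O\big(q_iw^2\min(1,\delta^2w^2)\big).\tag{15}$$
Here we used Taylor's theorem for $\delta|w|\le1$, and (14) with the bound on $f''(0)$ otherwise.

In Model I, $R^i$ is independent of $X_i$ and $G_i$. Taking expectations in (15) gives $|\mathcal E_i|\le Cq_i(\Lambda+3\delta^2)=O(q_i\Lambda)$.

In Model P, condition on $\pi(i)=j$, and let $H_j$ be the function $H$ of the resulting hybrid $R^i$. Put $d_j=D_i^2H_j(0)$, and fix $j_0$ with $|u_{j_0}|\le1$. By (15) and $\sum_j(u_j^2-1)=0$,
$$\mathcal E_i=\frac1{2m}\sum_j(u_j^2-1)(d_j-d_{j_0})+O(q_i\Lambda).$$
We claim that
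$$|d_j-d_{j_0}|\le Cq_i\min\big(1,\delta^2(1+u_j^2)\big).\tag{16}$$
If $\delta|u_j|>1$, this follows from (13) with $\alpha=0$.

Suppose that $\delta|u_j|\le1$ and $j\ne j_0$. Compute $d_j$ by conditioning further on $\pi(l)=j_0$, and $d_{j_0}$ by conditioning further on $\pi(l)=j$. In both cases $l$ is uniform among the indices other than $i$, and $\pi$ has the same conditional law outside $\{i,l\}$.

- If $l>i$, the two conditional laws of $R^i$ agree.
- If $l<i$, they are the laws of $R+\epsilon_lu_{j_0}\xi_l$ and $R+\epsilon_lu_j\xi_l$, for one hybrid $R$ with $L=\{i,l\}$.

In the second case, let $H$ correspond to $R$, and expand $D_i^2H$ along $\xi_l$. The linear term vanishes because $\mathbb E\epsilon_l=0$. By (13) with $\alpha=2$, both conditional values are within $Cq_i\delta^2(1+u_j^2)$ of $D_i^2H(0)$. This proves (16).

Finally, separating the cases $|u_j|\le1$ and $|u_j|>1$ gives
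$$\frac1m\sum_j(1+u_j^2)\min\big(1,\delta^2(1+u_j^2)\big)\le4(\delta^2+\Lambda).$$
Hence $|\mathcal E_i|\le Cq_i\Lambda$, and (7) follows. ∎

## C. Proof of the Lower Bounds in Theorem 5

If an integrable variable $Y$ has a real characteristic function $\phi$, the identity $|z|=\frac1\pi\int(1-\cos tz)t^{-2}dt$ gives
$$\sqrt{2/\pi}-\mathbb E|Y|=\frac1\pi\int_{\mathbb R}\frac{\phi(t)-e^{-t^2/2}}{t^2}\,dt.\tag{17}$$
This device is familiar from work on Khintchine's inequality (Haagerup, 1981). We choose random inputs that make the integrand nonnegative for every weight vector.

### C.1. Arbitrary Weights

Let $p=4/(m\delta^2)\le1/8$. Let $x,y$ be independent of each other and of $U$, with IID coordinates equal to $\pm\delta/2$ with probability $p/2$ each, and to $0$ otherwise. We bound $\mathbb E|U\cdot x||U\cdot y|$ from both sides.

For real $r$, put $h=1-\cos r$. The inequality $\arcsin z\ge z+z^3/6$, at $z=|\sin(r/2)|$, gives $r^2/2-h\ge h^2/6$. Since $ph\le1/4$,
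$$\log(1-ph)\ge-ph-p^2h^2\ge-\frac{pr^2}2+\frac p4\Big(\frac{r^2}2-h\Big)\ge-\frac{pr^2}2+cp\min(r^2,r^4).$$

Fix $u$ with $\|u\|^2=m$, and set $\ell(u)=\frac1m\sum_iu_i^2\min(1,\delta^2u_i^2)$. Apply the last inequality with $r=t\delta u_i/2$ and sum over $i$. The characteristic function of $u\cdot x$ is then at least $e^{-t^2/2}$ for all $t$, and at least $e^{-t^2/2}(1+c\,\ell(u))$ for $|t|\ge2$.

By (17), $\mathbb E|u\cdot x|\le\sqrt{2/\pi}-c\,\ell(u)$. The same holds for $y$, so
$$\mathbb E|U\cdot x||U\cdot y|\le\frac2\pi-c\,\mathbb E\ell(U).\tag{18}$$

For fixed inputs, $\mathbb E|U\cdot x||U\cdot y|$ is the sum of the four ReLU kernel values $k(\pm x,\pm y)$. For unit inputs with inner product $\rho$, the corresponding Gaussian sum is
$$\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)\ge\frac2\pi.$$
If $\|x\|,\|y\|\ge1/2$, the normalized inputs are admissible in (3). With $b=\mathbb E[\|x\|;\|x\|\ge1/2]\le1$, we obtain
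$$\mathbb E|U\cdot x||U\cdot y|\ge b^2\Big(\frac2\pi-4\Delta(\delta)\Big).$$

Now $\mathbb E\|x\|^2=1$ and $\operatorname{Var}\|x\|^2\le\delta^2/4$. So $\mathbb E\|x\|=1-\frac12\mathbb E(\|x\|-1)^2\ge1-\delta^2/8$, and $\mathbb P(\|x\|<1/2)\le4\delta^2/9$. It follows that $b\ge1-\delta^2/2$. Comparing with (18) gives
$$4\Delta(\delta)+\frac2\pi\delta^2\ge c\,\mathbb E\ell(U).$$
This proves (a) and the lower bound in (b). ∎

### C.2. IID Weights

Write $\lambda=\lambda_{W_1}(\delta)$, $\tau=\tau_{W_1}(\delta)$ and $\Lambda=\lambda+\tau$. By (4),
$$\lambda_{U_1}(\delta)=\mathbb E\big[W_1^2\min(1,\delta^2mW_1^2/\|W\|^2)\big].$$
The event $\sum_{i\ge2}W_i^2\le2m$ is independent of $W_1$ and has probability at least $1/2$. On this event, the minimum is at least $\frac14\min(1,\delta^2W_1^2)$. Hence $\lambda_{U_1}\ge\lambda/8$, and part (a) gives $\lambda\le C(\Delta+\delta^2)$.

It remains to prove $\Lambda\le C(\Delta+\lambda)$. By (6), $\Lambda^2\le4\lambda$. We may therefore assume $\Lambda\le1/1600$ and use the notation of Appendix B.1.

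Let $n=\lceil\delta^{-2}\rceil$ and $\eta=n^{-1/2}\in[\delta/2,\delta]$. Let $x$ have $n$ coordinates equal to $\eta$ and the rest zero, and put $Y=W\cdot x$. Then
$$\big|\mathbb E[Y|Y|]\big|=|k(x,x)-k(-x,-x)|\le2\Delta.$$
The identity $\frac\pi4z|z|=\int_0^\infty(tz-\sin tz)t^{-3}dt$ and Fubini's theorem give
$$\frac\pi4\mathbb E[Y|Y|]=-\int_0^\infty\operatorname{Im}\big[\varphi(\eta t)^n\big]\,\frac{dt}{t^3}.$$
Since $|\varphi(\eta t)|^n\le e^{-Q(t,0)/2}$, Lemma 9 bounds the integral over $t>T$ by $CT^{-3}=O(\Lambda^{3/2})$.

For $t\le T$, put $g=e^{-\eta^2t^2/2}$. By (8) and (6), we have $n|\varphi(\eta t)-g|\le2\Lambda t^2(1+t^2)$. Both $|\varphi(\eta t)|$ and $g$ are at most $e^{-\eta^2t^2/4}$. Taylor's formula for $z^n$ yields
$$\operatorname{Im}\big[\varphi(\eta t)^n\big]=ng^{n-1}\operatorname{Im}\varphi(\eta t)+O\big(\Lambda^2t^4(1+t^2)^2e^{-t^2/8}\big).$$
Therefore
$$\frac\pi4\mathbb E[Y|Y|]=\int_0^Tng^{n-1}\,\mathbb E[\eta tW_1-\sin(\eta tW_1)]\,\frac{dt}{t^3}+O(\Lambda^{3/2}).$$

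The event $\delta|W_1|>1$ contributes at most $\frac\pi4\mathbb E[W_1^2;\delta|W_1|>1]\le\lambda$ in absolute value. On its complement, use $|z-\sin z-z^3/6|\le z^4/24$. The contribution there is
$$\frac\eta6\,\mathbb E[W_1^3;\delta|W_1|\le1]\int_0^Tg^{n-1}dt+O(\lambda).$$
The last integral exceeds $1/2$. Hence $\Lambda\le C(\Delta+\lambda+\Lambda^{3/2})$. Finally,
$$C\Lambda^{3/2}\le\Lambda/2+C^2\Lambda^2/2\le\Lambda/2+2C^2\lambda,$$
which gives the required bound. ∎

## D. Proof of Corollary 6

Constants here may depend on the law. If $\mathbb EW_1^4=\infty$, then $\lambda_{W_1}/\delta^2\to\infty$. If the fourth moment is finite and $\mathbb EW_1^3\ne0$, then $\tau_{W_1}/\delta^2\to\infty$. Theorem 5(c) settles both cases.

In the remaining case, $\mathbb EW_1^3=0$ and $\mathbb EW_1^4$ is finite and different from $3$. Then $\lambda_{W_1}+\tau_{W_1}=O(\delta^2)$, so it suffices to show $\Delta\ge c\delta^2$.

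Let $n=\lceil\delta^{-2}\rceil$. Let $x$ contain each of the four numbers $\pm1/\sqrt{6n}$ and $\pm1/\sqrt{3n}$ exactly $n$ times, with zeros elsewhere. Let $y$ be a copy of $x$ on disjoint coordinates, which is possible since $8n\le m$. With $Y=W\cdot x$, we have $k(x,y)=(\mathbb E|Y|)^2/4$ and $k_g(x,y)=1/(2\pi)$. Thus
$$\Delta\ge c\,\big|\sqrt{2/\pi}-\mathbb E|Y|\big|.$$

The characteristic function of $Y$ is $\omega(t/\sqrt n)^n$, where
$$\omega(r)=\big|\varphi(r/\sqrt6)\,\varphi(r/\sqrt3)\big|^2=e^{-r^2/2}+\frac{\kappa r^4}{24}+o(r^4),\qquad\kappa=\frac5{18}(\mathbb EW_1^4-3)\ne0.$$
A nondegenerate characteristic function cannot have modulus one at two points with irrational ratio. So $\omega(r)<1$ for $r\ne0$. For each $K\ge1$, it follows that $\omega(r)\le e^{-c_Kr^2}$ and $|\omega(r)-e^{-r^2/2}|\le C_Kr^4$ on $|r|\le K$. Dominated convergence gives
$$n\int_{|t|\le K\sqrt n}\frac{\omega(t/\sqrt n)^n-e^{-t^2/2}}{t^2}\,dt\ \to\ \frac\kappa{24}\int t^2e^{-t^2/2}dt=\frac{\kappa\sqrt{2\pi}}{24}.$$

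By Lemma 9 with $T=\sqrt n$, the same expression over $|t|>K\sqrt n$ is $O(1/K)$, uniformly in $n$. Letting $n\to\infty$ and then $K\to\infty$ in (17), we obtain
$$n\big(\sqrt{2/\pi}-\mathbb E|Y|\big)\to\frac\kappa{12\sqrt{2\pi}}\ne0.$$
Hence $\Delta\ge c\delta^2$ for small $\delta$. ∎
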